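# How Directed Must a Covariance Estimate Be?

Claude

*Autonomous unpublished manuscript*

Directed PCA lets the objective of a decision problem influence the covariance estimate that is passed to the optimizer. We determine how much influence is needed in a Gaussian factor model with $M$ variables and $N$ samples. The optimal payoff grows linearly in $M$, yet every covariance estimator that ignores the objective earns $O(N^2)$ in expectation, however large $M$ is. As $M$ and $N$ grow, an estimate that carries $b$ nats of information about the objective can be nearly optimal if and only if $N^2(1+b)\gg M$. We find the exact attainable fraction of the optimum when $b=0$ or $b\to\infty$. An estimate that must itself be a factor model needs order $M/N$ nats when $N\ll\sqrt M$, and we find the constant. Although directed PCA sees the entire objective, it still needs order $\sqrt M$ samples under every tuning. Its confidence region nevertheless contains an explicit estimate that is nearly optimal once $N$ is large.

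*Subject classifications:* covariance matrix estimation; principal component analysis; portfolio management; information theory.

## 1. Introduction

We study a decision made in two stages. An estimator turns a small number of high-dimensional samples into a covariance matrix. An optimizer then uses that matrix to trade a linear reward against variance. The optimizer knows the reward vector, and our question is how much the estimator must know about it.

In portfolio management the two stages often belong to different groups, one forecasting returns and the other modeling risk. Kao and Van Roy (2014) argue that the risk model should depend on the forecast, and they propose *directed PCA* for this purpose. Their theory compares it with one competitor, under the simplification that the sample covariance equals the true covariance. This leaves open whether, with sampled data, some better estimator could ignore the forecast and do equally well.

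We show that no such estimator exists, and we quantify the dependence that is required. Let $b$ be the mutual information between the estimate and the objective, given the data. Let $\alpha$ measure the alignment of the objective with the factors. Asymptotically, no estimator earns more than the fraction

$$
\frac{N^2(\alpha+2b)}{N^2(\alpha+2b)+\alpha^2M}
$$

of the optimal payoff. Rescaled PCA attains this fraction when $b=0$, and an estimator that sees a noisy copy of the objective attains it when $b\to\infty$. For estimates that are factor models, with $N\ll\sqrt M$, the best fraction is instead $\min\{1,bN/(2\alpha M)\}$.

The obstacle is positive semidefiniteness. Sample factors are noisy, so a good decision must hedge them by more than its apparent exposure to them. An indefinite matrix can produce this over-hedge for all objectives at once. A covariance matrix can produce it only by using information about the objective.

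Three lines of work bear on these results. The closest concerns the *optimization bias* of PCA. For fixed $N$, Goldberg et al. (2022) show that the error in a sample eigenvector leaves optimized portfolios exposed to factor risk, and they correct the eigenvector using the objective. Goldberg and Kercheval (2023) discuss the correction as James–Stein shrinkage, and Gurdogan and Shkolnik (2024) extend it to several factors. Seong et al. (2026) and Bernstein et al. (2026) continue this line. The over-hedged decision that we use comes from this literature, and the scale $N\asymp\sqrt M$ is familiar from the bias of PCA (Bai 2003). That literature establishes the failure of particular estimators and repairs them with full knowledge of the objective. To our knowledge, it gives neither a payoff bound for all covariance estimators nor a treatment of partial knowledge.

A second line links expected returns to factor loadings (MacKinlay and Pástor 2000). In particular, Lettau and Pelger (2020) apply PCA after a rank-one update by the mean vector. We obtain such an update from the confidence region of directed PCA and connect it to the correction of Gurdogan and Shkolnik, who remark that the relation between the two is unclear.

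The third line bounds the effects of adaptivity by mutual information (Russo and Zou 2016, Xu and Raginsky 2017). Our Lemma 1 uses their technique.

We formulate the problem in §2, describe the estimators in §3, and state our results in §4. Section 5 discusses what remains open. All proofs are in the appendix.

## 2. Problem Formulation

The true covariance is $\Sigma_*=BB^T+I$, where $B\in\mathbb R^{M\times K}$ has independent $\mathcal N(0,\Lambda)$ rows. The samples are the $N$ columns of $X$, and the objective vector is $c$:

$$
X=BZ+E,\qquad c=B\theta+g.
$$

Here $B,Z,E,g$ are independent, and the last three have independent standard Gaussian entries. Like the aligned objective of Kao and Van Roy (2014, §5.1), $c$ is a combination of loading vectors plus isotropic noise. The unit variances of $E$ and $g$ are normalizations.

We fix $K$, $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_K)$, and $\theta$, and we put $\alpha=|\theta|^2$. We assume that $\ell_1>\dots>\ell_K>0$ and that every $\theta_k\ne0$. Only Theorem 4(a) needs more than $\Lambda\succ0$ and $\theta\neq0$.

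A decision $u$ has payoff $c^Tu-u^T\Sigma_*u$. Write $w=2u$ and $\|w\|_*^2=w^T\Sigma_*w$. Four times the payoff is

$$
J(w)=2c^Tw-\|w\|_*^2=\bigl(2\theta^TB^Tw-|B^Tw|^2\bigr)+\bigl(2g^Tw-|w|^2\bigr). \tag{1}
$$

Thus $J(w)\le\alpha+|g|^2$. The optimal value $c^T\Sigma_*^{-1}c$ has mean between $M-K$ and $M+\alpha$.

An estimate $\hat\Sigma$ leads to $w=Pc$, where $P=\hat\Sigma^{-1}$. We therefore call any possibly randomized map from $(X,c)$ to a symmetric matrix $P\succeq0$ an *estimator*. Allowing singular $P$ is harmless, since one can add an arbitrarily small multiple of $I$. Estimators may depend on $\Lambda$ and $\theta$.

**Definition 1.** The *directedness* of an estimator is the conditional mutual information $I(c;P\mid X)$, in nats. The estimator is *undirected* if this is zero. We set

$$
\operatorname{Eff}(b)=\sup\{\mathrm E J(Pc)/M:\ I(c;P\mid X)\le b\}.
$$

We define $\operatorname{Eff}_r(b)$ in the same way, allowing only $P=v(I-G)$ with $v\ge0$, $0\preceq G\preceq I$, and $\operatorname{rank}G\le r$.

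The second class consists of the inverses of $r$-factor models with uniform residual variance, together with their limits. If the forecasters send the risk modelers one of $e^b$ messages, the resulting estimator has directedness at most $b$. The optimizer always knows $c$ exactly.

## 3. Estimation Algorithms

### 3.1. PCA and Over-Hedging

Let $K<N<M$ and $S=XX^T/N$. Denote the nonzero eigenvalues of $S$ by $s_1\ge\dots\ge s_N$ and their eigenvectors by $\phi_1,\dots,\phi_N$. Let $U$ contain the first $K$ eigenvectors and $V$ the remaining $N-K$. Let $\nu$ be the average of $s_{K+1},\dots,s_N$, and put

$$
p=U^Tc,\qquad c_0=c-Up,\qquad D=\operatorname{diag}\Bigl(\frac{\nu}{s_k-\nu}\Bigr)_{k\le K},\qquad d=c_0-UDp .
$$

*Rescaled PCA* takes $P$ to be a multiple of $I-UU^T$. Its decision is a multiple of $c_0$, which has no exposure to the sample factors.

The vector $d$ goes further and reverses the sign of each exposure. The corrected loadings of Gurdogan and Shkolnik (2024, Equation (5)) span the orthogonal complement of $d$ in $\operatorname{span}(U,c)$. Lemma 2 shows that $J(d)/M\to1$ in probability when $N\to\infty$ and $N\le M^{2/3}$.

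Note that $d=[I-U(I+D)U^T]c$. The matrix in brackets is symmetric and does not depend on $c$, but it has $K$ negative eigenvalues.

### 3.2. Three Uses of a Confidence Region

For $\lambda>0$, let $\tau=2\lambda/N$ and

$$
\mathcal L(P)=\operatorname{tr}(PS)-\log\det P+\tau\,(M\|P\|-\operatorname{tr}P),
$$

where $\|\cdot\|$ is the operator norm. The feasible set in Equation (12) of Kao and Van Roy (2014) is

$$
\mathcal C_{\lambda,\epsilon}=\{P\succ0:\ \mathcal L(P)\le\min\mathcal L+2\epsilon/N\}.
$$

We compare three ways of using it.

1. *Directed PCA* chooses $P\in\mathcal C_{\lambda,\epsilon}$ to maximize the in-sample payoff $2c^TPc-c^TPSPc$.
2. *Robust optimization*, in the spirit of Goldfarb and Iyengar (2003), chooses $w$ to maximize $2c^Tw-\max_{P\in\mathcal C_{\lambda,\epsilon}}w^TP^{-1}w$.
3. *Skeptical PCA* chooses $P\in\mathcal C_{\lambda,\epsilon}$ to minimize $c^TPc$, the optimal value that the estimate promises.

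The third has a closed form. Let $\mathcal F_\lambda(A)$ keep the eigenvectors of $A$ and replace each eigenvalue $a_i$ by $\max\{a_i-\tau,\varphi\}$, with the floor $\varphi$ chosen to preserve the trace. Kao and Van Roy (2013) show that $\mathcal F_\lambda(S)^{-1}$ minimizes $\mathcal L$.

**Proposition 1.** *For every $\rho\ge0$ there is an $\epsilon\ge0$ for which the skeptical covariance estimate is $\mathcal F_\lambda(S+\rho cc^T)$.*

Skeptical PCA thus treats the objective as one more sample. To choose its weight, let $S_K=\sum_{k\le K}s_k\phi_k\phi_k^T$. Direct calculation gives $S_Kd=\nu(d-c)$, so

$$
(S_K+\rho cc^T)\,d=\nu d\qquad\text{when }\rho=\nu/c^Td. \tag{2}
$$

If $c^Td>0$, the leading $K$-dimensional eigenspace of this rank-one update is therefore exactly the corrected subspace of Gurdogan and Shkolnik.

## 4. Analysis

### 4.1. A Bound for All Estimators

Put $W=ZZ^T$ and $q=\theta^T(\Lambda^{-1}+W)^{-1}\theta$. Note that $Nq\to\alpha$ in probability as $N\to\infty$.

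**Theorem 1.** *Let $M$ and $N$ be arbitrary, and let $t\ge0$ be a function of $Z$ with all moments finite. Every estimator with directedness at most $b$ satisfies*

$$
\mathrm EJ(Pc)\le\alpha\,\mathrm E(1+t)^2+2b\,\|1+t\|_\infty^2+M\,\mathrm E(1-tq)^2,
$$

*where the middle term is zero if $b=0$. In particular, every undirected estimator satisfies*

$$
\mathrm EJ(Pc)\le\frac{(N+\alpha+1/\ell_K)^2+2N}{\alpha}. \tag{3}
$$

The right side of (3) does not involve $M$. It applies to PCA, likelihood-based factor analysis, eigenvalue shrinkage, and every other method that does not look at $c$.

The mechanism is as follows. The part of $c$ that the data cannot predict mixes the diversifiable reward $g$ with the error in the estimated loadings. A decision that collects reward $R$ from this part acquires, on average, exposure $qR$ along $B\theta$. To cancel that exposure it must bet against the predictable part of $c$, which an undirected $P\succeq0$ cannot do on average. The variance is then at least about $\alpha R^2/N^2$, and $2R-\alpha R^2/N^2\le N^2/\alpha$.

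### 4.2. Trading Samples for Direction

From now on $M\to\infty$, and $N$, $b$, and $r$ may depend on $M$. Define

$$
\Gamma=\frac{N^2(\alpha+2b)}{\alpha^2M}.
$$

**Theorem 2.** *If $N\to\infty$, then*

$$
\operatorname{Eff}(b)\le\frac{\Gamma}{1+\Gamma}+o(1),
$$

*with equality if $b=0$ or $b\to\infty$. For every sequence $b$, $\operatorname{Eff}(b)\to1$ if and only if $N^2(1+b)/M\to\infty$, and $\operatorname{Eff}(b)\to0$ if and only if $N^2(1+b)/M\to0$.*

When $b$ is large, halving the number of samples therefore requires four times as much information about the objective. The estimator that attains the bound assigns unusually *low* variance to one direction. A factor model cannot do this, and the restriction changes the order of the answer.

**Theorem 3.** *If $N\to\infty$, $N=o(\sqrt M)$, and $1\le r=o(M)$, then*

$$
\operatorname{Eff}_r(b)=\min\Bigl\{1,\ \frac{bN}{2\alpha M}\Bigr\}+o(1).
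$$

In the range $M/N^2\ll b\ll M/N$, general covariance estimates can earn nearly all of the optimum, while factor models earn a vanishing fraction. The limit does not depend on $r$, so one suitably directed factor does as well as any sublinear number.

### 4.3. Directed PCA

Theorem 1 places no useful limit on methods that see all of $c$. Two of the three methods in §3.2 nevertheless face the same barrier as undirected estimators.

**Theorem 4.**

*(a) Let $K<N\le\sqrt M$, with $N$ fixed or growing. If $w_{\lambda,\epsilon}$ is produced by directed PCA or by robust optimization, then*

$$
\sup_{\lambda>0,\ \epsilon\ge0}\frac{J(w_{\lambda,\epsilon})}{M}\le O_P\Bigl(\frac{N}{\sqrt M}\Bigr).
$$

*(b) Let $N\to\infty$ arbitrarily slowly, with $N\le M^{2/3}$. Skeptical PCA with $\lambda=N\nu$ and $\rho=\nu/c^Td$ is well defined with probability tending to one, and $J(Pc)/M\to1$ in probability.*

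Part (a) allows the parameters to be tuned with knowledge of $\Sigma_*$. Neither method has a reason to over-hedge. In-sample risk is smallest at zero exposure to a sample factor, and worst-case risk is symmetric in that exposure. There is no conflict with the propositions of Kao and Van Roy, whose assumption $S=\Sigma_*$ removes the error in the sample factors.

## 5. Conclusion

When factors are pervasive and $N\ll\sqrt M$, a covariance estimate must depend on the objective to earn a nonvanishing share of the optimum. The information required is of order $M/N^2$ in general and of order $M/N$ for factor models. This confirms the principle behind directed PCA against all undirected competitors. It also shows that, in this regime, maximizing in-sample performance does not realize the gain.

Our results concern a Gaussian model with unconstrained decisions, and we report no experiments. For fixed $b>0$ and $N\asymp\sqrt M$, Theorem 2 bounds the efficiency on both sides but does not determine its limit. Constraints raise a further question, because they make the decision nonlinear in $c$ and our bound uses linearity.

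## Appendix A. Proofs

### A.1. Upper Bounds on Payoff

Given $(X,Z)$, the rows of $B$ are independent Gaussians with covariance $(\Lambda^{-1}+W)^{-1}$. Let $\hat B=\mathrm E[B\mid X,Z]$. Then $c-\hat B\theta$ is conditionally the sum of $g$ and an independent $\mathcal N(0,qI)$ vector. Hence

$$
\bar g:=\mathrm E[g\mid X,Z,c]=\frac{c-\hat B\theta}{1+q},\qquad \bar g\mid X,Z\ \sim\ \mathcal N\Bigl(0,\frac{I}{1+q}\Bigr).
$$

The matrix $P$ is conditionally independent of $(B,Z)$ given $(X,c)$. So conditioning on $P$ as well does not change $\bar g$.

Let $\mathcal I=\sigma(X,Z,P)$ and $\hat g=\mathrm E[\bar g\mid\mathcal I]$, and put

$$
m=\mathrm E[c\mid\mathcal I]=\hat B\theta+(1+q)\hat g=c-(1+q)(\bar g-\hat g). \tag{4}
$$

**Lemma 1.** *If the directedness is at most $b$, then $\mathrm E|\hat g|^2\le2b$. If $G$ is a function of $P$ with $0\preceq G\preceq I$ and rank at most $r$, then $\mathrm E|G\bar g|^2\le4b+2r$.*

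*Proof.* The chain rule and conditional independence give

$$
I(c;P\mid X,Z)\le I(c,Z;P\mid X)=I(c;P\mid X)\le b.
$$

The left side is $\mathrm E\Delta$, where $\Delta$ is the relative entropy of the law of $\bar g$ given $\mathcal I$ with respect to $\mathcal N(0,I/(1+q))$. The Donsker–Varadhan inequality says that $\Delta$ is at least the mean of a test function under the first law minus the logarithm of its exponential moment under the second.

The test function $x\mapsto\hat g^Tx$ gives $\Delta\ge|\hat g|^2/2$. The test function $x\mapsto|Gx|^2/4$ gives $\Delta\ge\frac14\mathrm E[|G\bar g|^2\mid\mathcal I]-\frac r2\log2$. Take expectations. □

In the next three proofs $w=Pc$. We may assume that $\mathrm E\|w\|_*^2<\infty$, since otherwise $\mathrm EJ(w)=-\infty$.

**Proof of Theorem 1.** Positive semidefiniteness gives $\mathrm E[m^Tw\mid\mathcal I]=m^TPm\ge0$. Therefore $\mathrm EJ(w)\le\mathrm E[J(w)+2t\,m^Tw]$. By (4),

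$$
c+tm=(1+t)(B\theta+g)-t(1+q)(\bar g-\hat g).
$$

Conditioning on $(X,Z,c,P)$ lets us replace $g^Tw$ by $\bar g^Tw$. With $h=(1+t)\hat g+(1-tq)(\bar g-\hat g)$, we obtain

$$
\begin{aligned}
\mathrm EJ(w)&\le\mathrm E\bigl[2(1+t)\theta^TB^Tw-|B^Tw|^2\bigr]+\mathrm E\bigl[2h^Tw-|w|^2\bigr]\\
&\le\alpha\,\mathrm E(1+t)^2+\mathrm E|h|^2 .
\end{aligned}
$$

The two terms of $h$ are orthogonal in $L^2$, and $\mathrm E[|\bar g-\hat g|^2\mid Z]\le M$. Lemma 1 gives the first claim.

For (3), take $t=1/q$. By the Cauchy–Schwarz inequality,

$$
\frac1q\le\frac{\theta^T(\Lambda^{-1}+W)\theta}{\alpha^2}\le\frac{1/\ell_K+\theta^TW\theta/\alpha}{\alpha}.
$$

The variable $\theta^TW\theta/\alpha$ is chi-squared with mean $N$ and variance $2N$. □

**Proof of the upper bound in Theorem 2.** Pass to a subsequence on which $\Gamma$ converges in $[0,\infty]$. If the limit is infinite, use $\mathrm EJ\le M+\alpha$. Otherwise let $\eta=\lim1/(1+\Gamma)$ and $t=\min\{\eta N/\alpha,1/q\}$. Then $0\le tq\le1$, and $tq\to\eta$ in probability. Theorem 1 gives

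$$
\operatorname{Eff}(b)\le\Gamma(\eta+\alpha/N)^2+(1-\eta)^2+o(1)=\frac\Gamma{1+\Gamma}+o(1).\qquad\square
$$

**Proof of the upper bound in Theorem 3.** We may assume that $b\le2\alpha M/N$. Write $P=v(I-G)$, with $G=0$ if $P=0$, and let $H=\mathrm E[\bar g^T(I-G)c\mid\mathcal I]$.

Since $\bar g^Tc=\bar g^T\hat B\theta+(1+q)|\bar g|^2$, we have $\bar g^Tc/M\to1$ in $L^1$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathrm E|\bar g^TGc|=o(M)$. Thus $H/M\to1$ in $L^1$.

Let $x=\mathrm E[\theta^TB^Tw\mid\mathcal I]$ and $m_0=(1+q)\hat g$. The conditional mean of $B\theta$ given $(X,Z,c,P)$ is $c-\bar g=m-m_0+q\bar g$. Hence

$$
x=(m-m_0)^TPm+qvH\ge v\bigl(qH-|m_0|^2/4\bigr).
$$

The inequality follows from $0\preceq P\preceq vI$ and

$$
(m-m_0)^TPm=(m-m_0/2)^TP(m-m_0/2)-m_0^TPm_0/4.
$$

Fix $\xi\in(0,1)$, and let $\mathcal A\in\mathcal I$ be the event that

$$
|\hat g|^2\le4(1-\xi)\alpha M/N,\qquad|Nq/\alpha-1|\le\xi/8,\qquad|H/M-1|\le\xi/8 .
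$$

On $\mathcal A$, for large $M$, we have $x\ge\xi v\alpha M/(2N)$. By (1) and Jensen's inequality, on this event

$$
\mathrm E[J(w)\mid\mathcal I]\le2x-\frac{x^2}\alpha+2vH\le\Bigl(2+\frac{8N}{\xi\alpha}\Bigr)x-\frac{x^2}{\alpha}\le\alpha\Bigl(1+\frac{4N}{\xi\alpha}\Bigr)^2=o(M).
$$

Off $\mathcal A$ we use $J(w)\le\alpha+|g|^2$ and the fact that $|g|^2/M\to1$ in $L^1$. Lemma 1 and Markov's inequality then give

$$
\frac{\mathrm EJ(w)}M\le\Pr(\mathcal A^c)+o(1)\le\frac{bN}{2(1-\xi)\alpha M}+o(1).
$$

Let $\xi\downarrow0$. □

### A.2. Sample Factors

Assume that $K<N\le M^{2/3}$. Condition on $Z$, with $W/N$ in a fixed compact set of positive definite matrices.

Call an event *negligible* if its probability decays faster than every power of $M$. A random quantity is $O(a)$ if, outside a negligible event, its norm is at most $Ra$, where each moment of $R$ is uniformly bounded. We write $\asymp$ for two-sided bounds with constant factors outside a negligible event. Since $W/N$ and its inverse are tight, these bounds also hold unconditionally in the $O_P$ sense. The symbol $\sim$ between scalars means that their ratio tends to one in unconditional probability.

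**Lemma 2.**

*(a) For $k\le K$, $s_k\asymp s_k-\nu\asymp M$. For $K<j\le N$, $s_j=M/N+O(\sqrt{M/N})$.*

*(b) The singular values of $B^TU$ are $\asymp\sqrt M$. Also $(I-UU^T)B=O(\sqrt{M/N})$, $V^TB=O(1)$, and $V^Tc=O(\sqrt N)$.*

*(c) Both $d-g$ and $B^Td$ are $O(\sqrt{M/N})$, and $c^Td=M+O(\sqrt M)$.*

*(d) Unconditionally, $\sqrt M/\min_k|p_k|$ is tight. If $N\to\infty$, then $p^TDp\sim\alpha M/N$ and $(N/M)B^TUDp\to\theta$ in probability.*

*Proof.* A right rotation depending only on $Z$ turns $X$ into $[Y,E_2]$. Here $Y=L+E_1$, $L=BW^{1/2}$, and $E_1,E_2$ are independent standard Gaussian matrices with $K$ and $N-K$ columns. Standard Gaussian bounds give

$$
B^TB=M\Lambda+O(\sqrt M),\quad E_1^TE_1=MI+O(\sqrt M),\quad E_2^TE_2=MI+O(\sqrt{MN}).
$$

For a vector $x$ independent of the matrix concerned, $E_1^Tx=O(|x|)$ and $E_2^Tx=O(\sqrt N|x|)$. In particular,

$$
Y^TY-MI=L^TL+O(\sqrt{MN}), \tag{5}
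$$

and this matrix has eigenvalues $\asymp MN$.

Let $\Pi_A$ denote projection onto the columns of $A$, and let $F=(I-\Pi_Y)E_2$. Since $\Pi_YE_2=O(\sqrt N)$, we have $F^TF=MI+O(\sqrt{MN})$ and

$$
S=\frac{YY^T+M\Pi_F}{N}+O(\sqrt{M/N}).
$$

Weyl's inequality gives (a).

The leading $K$ eigenvalues are separated from the rest by a gap $\asymp M$. Put $\delta=(MN)^{-1/2}$. Cauchy's integral formula around these eigenvalues, applied to the functions $1$ and $s/(s-M/N)$, gives

$$
UU^T=\Pi_Y+O(\delta),\qquad U(I+D)U^T=Y(Y^TY-MI)^{-1}Y^T+O(\delta). \tag{6}
$$

In the second formula, replacing $M/N$ by $\nu$ costs only $O(\delta)$, by (a). Since $UU^T+VV^T=\Pi_Y+\Pi_F$, we also have $VV^T=\Pi_F+O(\delta)$.

For (b), the matrix $Y^TB=W^{1/2}B^TB+O(\sqrt M)$ has singular values $\asymp M\sqrt N$. Those of $\Pi_YB$ are therefore $\asymp\sqrt M$. Next,

$$
(I-\Pi_Y)B=-(I-\Pi_Y)E_1W^{-1/2}=O(\sqrt{M/N}).
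$$

Independence of $E_2$ now gives $F^TB=O(\sqrt M)$ and $F^Tc=O(\sqrt{MN})$. Thus $\Pi_FB=O(1)$ and $\Pi_Fc=O(\sqrt N)$. Part (b) follows from (6), because $\delta\sqrt M\le1$.

For (c), let $h=(Y^TY-MI)^{-1}Y^Tc$, $h_0=W^{-1/2}\theta$, and $\tilde d=c-Yh$. By (6), $d-\tilde d=O(N^{-1/2})$. Since $Y^Tc=L^TLh_0+O(\sqrt{MN})$, (5) gives $h=h_0+O(\delta)$. Hence

$$
d=g-E_1h_0+O(1).
$$

This shows that $d-g=O(\sqrt{M/N})$ and $g^Td=M+O(\sqrt M)$. The identity $Y^T\tilde d=-Mh$ gives

$$
L^T\tilde d=-E_1^Tc+(E_1^TY-MI)h=O(\sqrt M).
$$

Therefore $B^T\tilde d$ and $B^Td$ are $O(\sqrt{M/N})$. Finally, $c^Td=\theta^TB^Td+g^Td$.

For (d), it suffices to consider $N\to\infty$ and constant $N$. In the first case $\|S-BB^T\|=o_P(M)$, so

$$
(N/M)\,UDU^T=(BB^T)^++o_P(1/M),
$$

where $+$ denotes the pseudoinverse. This gives both limits. Since the $\ell_k$ are distinct, we also have $|p_k|/\sqrt M\to\sqrt{\ell_k}\,|\theta_k|>0$.

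For constant $N$, we have $X^TX/M\to Z^T\Lambda Z+I$ and $X^Tc/M\to Z^T\Lambda\theta$. The matrix $\Lambda^{1/2}W\Lambda^{1/2}$ has a density. Almost surely it therefore has simple eigenvalues and no eigenvector orthogonal to $\Lambda^{1/2}\theta$. Each $|p_k|/\sqrt M$ then has a positive limit. □

### A.3. Attaining the Bounds

Pass to a subsequence on which $\Gamma$ converges in $[0,\infty]$. In Theorem 2, a zero limit is attained by $P=0$, so assume that the limit is positive. We may also assume that $N\le M^{2/3}$. Otherwise the undirected estimator below, run on $\lfloor M^{2/3}\rfloor$ samples, already has efficiency tending to one.

**Passing to expectations.** Each estimator below returns $P=0$ unless $\ell_KM/2\le s_K\le s_1\le2\ell_1M$ and $\|P\|\le M$. These conditions hold with probability tending to one.

Outside a negligible event, $\|E\|\le3\sqrt M$ and $\Lambda/2\preceq B^TB/M\preceq2\Lambda$. Since $N\to\infty$, the first condition then confines $W/N$ to a fixed compact set of positive definite matrices. There our estimators will satisfy $\|Pc\|_*=O(\sqrt M)$. The second condition ensures that negligible events contribute nothing in the limit. Thus $J(Pc)/M$ is uniformly integrable, and it suffices to find its limit in probability.

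**Theorem 2 with $b=0$.** Since $c_0=d+UDp$, Lemma 2 gives

$$
c^Tc_0=|c_0|^2\sim M,\qquad\|c_0\|_*^2\sim M+\alpha M^2/N^2=M(1+1/\Gamma).
$$

Take $P=\frac{\Gamma}{1+\Gamma}(I-UU^T)$. □

**A noisy copy of the objective.** The two remaining constructions use a deterministic $\mu\to\infty$ with $\mu^2=o(M)$ and a bounded deterministic $\eta$. Draw $n\sim\mathcal N(0,I-UU^T)$ using independent randomness, and set

$$
y=\mu\,c_0/|c_0|+n .
$$

Comparing the law of $y$ with that of $n$ shows that $I(c;y\mid X)\le\mu^2/2$. Also $y^Tc\sim\mu\sqrt M$ and $|y|^2\sim M$.

Let $n_\perp$ be the component of $n$ orthogonal to $c_0$. Our target decision is

$$
w=d+\eta n_\perp=\zeta c_0+z,\qquad\zeta=1-\eta\frac{y^Tc}{|c_0|^2},\qquad z=\eta y-UDp.
$$

The vector $n_\perp$ is orthogonal to $c$ and $d$, and $B^Tn_\perp=O(\sqrt{M/N})$ by Lemma 2(b). Hence $\|w\|_*=O(\sqrt M)$ and

$$
c^Tw\sim M,\qquad\|w\|_*^2\sim M(1+\eta^2). \tag{7}
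$$

In each case we construct a matrix $P$ with $Pc=w$. It depends on $c$ only through $y$ and $K+2$ numbers: the entries of $p/\sqrt M$, the number $\zeta$, and one further scalar $\beta$. We will have $\zeta\to1$, and $\beta$ will converge to a positive constant.

Round these numbers to a grid of mesh $\mu^{-4}$. Return $P=0$ if they leave a fixed compact set on which $\zeta,\beta>0$, chosen to contain them with probability tending to one. Do the same if the rounded matrix is outside the required class. The rounded numbers take polynomially many values in $\mu$, so the directedness is at most $\mu^2/2+O(\log\mu)$.

**Theorem 2 with $b\to\infty$.** Replacing $b$ by $\min\{b,M/N\}$ does not change the limit of $\Gamma$. Fix $\xi\in(0,1)$, and take

$$
\mu^2=2(1-\xi)b,\qquad\eta=(1+\xi)\frac{\alpha\sqrt M}{N\mu}.
$$

Then $\eta^2\sim(1+\xi)^2/((1-\xi)\Gamma)$ is bounded, and $\zeta\to1$. By Lemma 2(d),

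$$
z^Tc=\eta\,y^Tc-p^TDp\sim\xi\alpha M/N .
$$

With probability tending to one, the matrix

$$
P=\zeta(I-UU^T)+\frac{zz^T}{z^Tc}
$$

is therefore positive semidefinite, and $Pc=w$. Take $\beta=Nz^Tc/M$.

Both $\|c_0\|_*$ and $\|z\|_*$ are $O(\sqrt M+M/N)$, which is $O(\mu\sqrt M)$. Rounding changes their coefficients in $Pc$ by $O(\mu^{-4})$, and it changes $z$ by $O(\mu^{-4}M/N)$ in $\|\cdot\|_*$. The total error is $O(\mu^{-3}\sqrt M)$, so (7) continues to hold.

Dividing $P$ by $1+\eta^2$ gives efficiency $1/(1+\eta^2)+o(1)$, with directedness eventually below $b$. Let $\xi\downarrow0$.

For the two equivalences in the theorem, pass to subsequences on which $b$ is bounded or tends to infinity. In the first case use $\operatorname{Eff}(b)\ge\operatorname{Eff}(0)$. □

**Theorem 3.** Fix $\xi>0$, and take

$$
\mu^2=4(1+\xi)\alpha M/N,\qquad\eta=-\frac{\mu}{2\sqrt M}.
$$

Then $\eta\to0$ and $\zeta\to1$. Let $f=Up-z/\zeta$, so that $w=\zeta(c-f)$. Since $|Dp|^2=O(M/N^2)$,

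$$
\begin{aligned}
f^Tw&=-p^TDp-\eta\,y^Tc-\frac{\eta^2|y|^2+|Dp|^2}{\zeta}\\
&=-\frac{\alpha M}N+\frac{\mu^2}2-\frac{\mu^2}4+o_P(M/N)\ \sim\ \frac{\xi\alpha M}{N}.
\end{aligned}
$$

Thus $f^Tc>|f|^2$ with probability tending to one. The matrix $P=\zeta(I-ff^T/f^Tc)$ is then the inverse of a one-factor model, and $Pc=w$. Take $\beta=f^Tc/M$, which tends to $\theta^T\Lambda\theta$.

Rounding changes the margin $f^Tc-|f|^2$ by $O(\mu^{-4}M)=O(N^2/M)$. It changes $Pc$ by the same order in $\|\cdot\|_*$. By (7), the efficiency tends to one.

The directedness is eventually at most $b'=2(1+2\xi)\alpha M/N$. Use this estimator with probability $\min\{1,b/b'\}$, decided by an independent coin, and return $P=0$ otherwise. This meets the budget $b$ and has efficiency $\min\{1,b/b'\}+o(1)$. Let $\xi\downarrow0$. □

### A.4. The Confidence Region

**Proof of Proposition 1.** Let $A=S+\rho cc^T$, $\hat\Sigma=\mathcal F_\lambda(A)$, and $\Omega=\hat\Sigma-A+\tau I$. Preservation of the trace forces $\varphi>0$. The matrix $\Omega$ is positive semidefinite, has trace $M\tau$, and is supported on the eigenspace where $\hat\Sigma$ equals its floor. Hence $\operatorname{tr}(\Omega P)\le M\tau\|P\|$, and

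$$
\mathcal L(P)+\rho c^TPc\ge\operatorname{tr}(P\hat\Sigma)-\log\det P, \tag{8}
$$

with equality at $P=\hat\Sigma^{-1}$. This point uniquely minimizes the right side, and therefore also the left. Choose $\epsilon=\frac N2(\mathcal L(\hat\Sigma^{-1})-\min\mathcal L)$. □

**Proof of Theorem 4(a).** All bounds in this proof are in probability and uniform in $(\lambda,\epsilon)$.

*Step 1: both decisions lie in $\operatorname{span}(X,c)$.* The function $\mathcal L$ is strictly convex, and $\mathcal C_{\lambda,\epsilon}$ is compact by (8). The region is invariant under every orthogonal conjugation that fixes $S$.

The robust objective is strictly concave, so its maximizer is unique. The directed estimate is also unique. Otherwise the midpoint of two maximizers would be an interior maximizer. Adding a small multiple of $ee^T$, where $e=(I-\Pi_X)c\neq0$, would increase its in-sample payoff.

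Reflection through $\operatorname{span}(X,c)$ preserves both problems, so it fixes both decisions.

*Step 2: a substantial payoff requires over-hedging.* Let $w$ be either decision, and assume that $J(w)>0$. Then $\|w\|_*\le2|c|=O_P(\sqrt M)$. Write $w=\zeta d+Ua+Vz$.

The component of $w$ orthogonal to $X$ is $\zeta e$. The squared length of $e$ is at least that of $g$ projected off $[X,B]$, which is $\sim M$. So $\zeta=O_P(1)$, and $z=V^Tw-\zeta V^Tc=O_P(\sqrt M)$. By Lemma 2,

$$
B^TUa=B^Tw-\zeta B^Td-B^TVz=O_P(\sqrt M),
$$

so $a=O_P(1)$. It follows that

$$
J(w)\le2c^Tw=2\zeta\,c^Td+O_P(\sqrt{MN}).
$$

It remains to show that $\zeta\le O_P(N/\sqrt M)$.

Write $w_i=\phi_i^Tw$ and $p_i=\phi_i^Tc$ for $i\le N$, choosing signs so that $p_i\ge0$. For $k\le K$ we have $w_k=a_k-\zeta D_{kk}p_k$, and Lemma 2 gives $1/(D_{kk}p_k)=O_P(N/\sqrt M)$. If $\zeta D_{kk}p_k\le2|a|$ for some $k$, we are done. Otherwise

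$$
w_k<-\tfrac12\zeta D_{kk}p_k<0\qquad\text{for all }k\le K. \tag{9}
$$

*Step 3: robust optimization.* Reversing the sign of $w_k$ leaves the worst-case variance unchanged. Under (9) it would increase $c^Tw$. So (9) is impossible.

*Step 4: directed PCA.* Let $P_0=\mathcal F_\lambda(S)^{-1}$, with $P_0\phi_i=f_i\phi_i$. We first check that $\max_{i\le N}f_i=O_P(1)$. If $\tau\le s_N/2$, then $f_i\le2/s_N$. Otherwise preservation of the trace gives

$$
M\varphi\ge\sum_{i\le N}\min\{s_i,\tau\}\ge Ns_N/2,
$$

so $f_i\le2M/(Ns_N)$.

The in-sample payoff cannot increase along the segment from $P$ to $P_0$. Thus $(c-Sw)^T(P_0c-w)\le0$, which gives

$$
\sum_{i\le N}s_i(w_i^2-w_if_ip_i)\le c^Tw-c^TP_0c\le O_P(M).
$$

The terms with $i>K$ sum to at least $-\frac14\sum_{i>K}s_if_i^2p_i^2$, which is $-O_P(M)$ by Lemma 2(a) and (b). Under (9), each term with $k\le K$ is at least $s_k\zeta^2D_{kk}^2p_k^2/4$. Since $s_k\asymp M$, we obtain $\zeta D_{kk}p_k=O_P(1)$. Hence $\zeta=O_P(N/\sqrt M)$. □

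**Proof of Theorem 4(b).** By Lemma 2, $\rho\sim1/N$, so $\rho>0$ with probability tending to one. Put $c'=c-VV^Tc$, $d'=d-VV^Tc$, and $\rho'=\nu/c'^Td'$. We compare

$$
A=S+\rho cc^T\qquad\text{with}\qquad A'=S_K+\rho'c'c'^T+\nu VV^T .
$$

Lemma 2 gives $c-c'=O(\sqrt N)$ and $\rho-\rho'=O(1/M)$, and hence $A-A'=O(\sqrt{M/N})$.

As in (2), $A'd'=\nu d'$. So $A'$ has eigenvalue $\nu$ on $\operatorname{span}(d',V)$. Its other $K$ nonzero eigenvalues are at least $s_K$, because $A'\succeq S_K$.

Let $Q$ project onto the leading $K$ eigenvectors of $A$. It differs from the corresponding projection for $A'$ by $O((MN)^{-1/2})$. Therefore

$$
(I-Q)c=\frac{c'^Td'}{|d'|^2}\,d'+VV^Tc+O(N^{-1/2}).
$$

The coefficient of $d'$ tends to one, and $\|d'\|_*=O(\sqrt M)$. Hence $\|(I-Q)c-d\|_*=o_P(\sqrt M)$.

The remaining $N+1-K$ nonzero eigenvalues of $A$ are uniformly $\nu(1+o_P(1))$, while $\tau=2\nu=o_P(s_K)$. With probability tending to one, $\mathcal F_\lambda(A)$ thus has exactly $K$ eigenvalues above its floor. They are of order at least $M$, and the floor is

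$$
\varphi=\frac{(N+1-K)\nu(1+o_P(1))+K\tau}{M-K}\sim1 .
$$

It follows that $Pc=\varphi^{-1}(I-Q)c+O_P(M^{-1/2})$, so $\|Pc-d\|_*=o_P(\sqrt M)$. Lemma 2(c) gives $c^Td\sim M$ and $\|d\|_*^2\sim M$. Hence $J(Pc)\sim M$. □
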